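# The Statistical and Computational Cost of Safety in Multi-Task Representation Learning for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the benefit of a shared representation survives a stage-wise safety constraint. There are $T$ linear bandit tasks in dimension $d$, with a common representation of rank $r$, fresh Gaussian arms and horizon $N$. With high probability, every action of every task must be safe. Without this requirement, regret is governed by the number of parameters, $r(d+T)$. We show that with it, this number becomes $r(d+T)+T\psi$, where $\psi$ is the cost of certifying that one task conforms to the others. We compute $\psi$ as a function of task diversity; it equals $\sqrt d$ when only the rank is known. For a fixed safety margin and number of arms, our upper and lower bounds match up to logarithms. They cover both a baseline constraint on the reward and a separate safety constraint, for which certification adds a leading regret term $d^{1/4}T\sqrt N$. Under a planted clique conjecture, we also determine the optimal regret of polynomial-time policies. It can be polynomially larger than the minimax regret, although the unconstrained problem has no such gap.

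## I. Introduction

Multi-task representation learning (MTRL) lets related bandit tasks pool their data. If their parameters span an $r$-dimensional subspace, there are about $r(d+T)$ unknowns instead of $dT$, and regret falls accordingly [2], [4]. Lin and Moothedath [1] asked whether this saving persists when each task must stay close to a baseline in every round. Their positive answer concerns well-conditioned, incoherent task matrices. It also treats the *selected* actions as i.i.d. Gaussian, and they leave the removal of that assumption open.

Low regret requires accurate estimates on average over the tasks. Safety requires the learner to know which estimates are accurate. A rank-two matrix can contain $T-1$ identical tasks and one exception, so no task can be trusted without evidence. We find the cost of this evidence, with and without computational limits.

**Main Contributions:**

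1. We characterize the minimax regret of safe MTRL, up to logarithms, jointly in $d,r,T,N$, the noise level and two diversity parameters (Theorems 2 and 3). The certification cost is incurred even when all tasks are identical.
2. We show that safety creates a statistical–computational gap and determine its size (Theorems 2 and 4). In one example, safety is statistically free, yet every polynomial-time safe policy loses a factor $d^{1/4}$ in its $\sqrt N$ regret.
3. We construct simultaneous confidence balls for the columns of a low-rank matrix, with no condition number assumption (Theorem 1). The resulting policy learns from its own greedy actions, whose distribution is analyzed rather than assumed.

**Related Work:** Unconstrained MTRL for bandits is studied in [2]–[4], and sharp rates for estimating the shared subspace appear in [9]. Stage-wise constraints for a single task are studied in [5]–[7], from which we take the idea of shrinking actions toward the baseline. That random contexts can replace exploration is known from [8]. Table I compares the regret bounds.

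The $\sqrt d$ barrier for honest confidence balls goes back to Li [11], and estimating a radius on held-out data to [12], among others. See [13] for sparse vectors and [14] for Frobenius balls around low-rank matrices. We need a separate radius for every column, and we use the other tasks to get below that barrier. We also use split-sample spectral estimates as in [10], and variance-matched alternatives as in [15]. Our hardness proof follows the line begun in [16] and uses the rejection sampling, rotation and cloning devices of [17]–[19]. To our knowledge, the certification term in the regret and the computational gap caused by safety are new.

**Table I.** Regret at a constant noise level, up to logarithms. The action models of the earlier works differ. $D_k$ and $D_T$ are defined in (2).

| Work | MTRL | Constraint | Regret | Matching safe MTRL lower bound |
|---|---|---|---|---|
| [2], [4] | ✓ | none | $\sqrt{r(d+T)NT}$ | – |
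| [6], [7], run on each task | × | stage-wise | $dT\sqrt N$ | – |
| [1] | ✓ | conservative | $\mu\sigma_{\max}\sqrt{rNT}$ | × |
| This work | ✓ | conservative | $D_k$ | ✓ |
| This work | ✓ | side constraint | $\sqrt{D_kNT}$ | ✓ |
| This work, polynomial time | ✓ | either | $D_k$ replaced by $D_T$ | ✓ under the hypotheses of Theorem 4 |

## II. Problem Setting

**Background: Conservative Bandits.** A conservative learner has a baseline action of known value and must secure a fraction $1-\alpha$ of that value in each round. It can explore by mixing the baseline with another arm. We normalize the baseline value to $1$, subtract it from the observations, and measure features relative to the baseline. The baseline is then $x=0$, and giving weight $\rho$ to an arm $\zeta$ produces the action $\rho\zeta$.

### A. Problem Setting

In round $n\in[N]$, each task $t\in[T]$ is offered arms $\zeta_1,\dots,\zeta_K\in\mathbb R^d$. Using the data of all tasks, the learner picks $j\in[K]$ and $\rho\in[0,1]$ and plays $x_{n,t}=\rho\zeta_j$. It observes
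$$y_{n,t}=x_{n,t}^\top\theta_t+\eta_{n,t},\qquad y'_{n,t}=x_{n,t}^\top\gamma_t+\eta'_{n,t}.$$
For a known $\alpha\in(0,1]$, the action is *safe* if
$$x_{n,t}^\top\gamma_t\ge-\alpha. \tag{1}$$
Write $\Theta=[\theta_1\cdots\theta_T]$ and $\Gamma=[\gamma_1\cdots\gamma_T]$. We consider two models.

- **Conservative model.** Here $\Gamma=\Theta$, $y'=y$ and $\|\theta_t\|\ge1$. This is the constraint of [1], where the norms are also bounded away from zero.
- **Side-constraint model.** Here $\Gamma$ and $\Theta$ are unrelated, as in [6], [7], and the norms have no lower bound.

Let $x^\star_{n,t}$ be the safe action of highest expected reward. The regret is
$$\mathcal R=\sum_{n,t}\big[(x^\star_{n,t}-x_{n,t})^\top\theta_t\big]_+ .$$
The positive part only denies credit for unsafe actions. For $\delta\le1/8$, a policy is *$\delta$-safe* if, on every instance satisfying the assumptions below, all $NT$ actions are safe with probability at least $1-\delta$.

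### B. Preliminaries

**Notations:** $M_t$ is column $t$ of $M$, $\|M\|$ is the operator norm, $e_i$ is a coordinate vector, and $\operatorname{sym}(A)=(A+A^\top)/2$. The positive constants $c,C$ may depend on $K$. In lower bounds they may also depend on $\alpha$.

**Assumption 1 (Arms).** The offered arms are independent $\mathcal N(0,I_d)$ vectors across arms, tasks and rounds.

**Assumption 2 (Noise).** Given the past and the current arms and actions, the noise pairs $(\eta,\eta')$ of different tasks are independent. The law of each pair depends only on the task and its chosen arm and weight. Each component has mean zero and is $\sigma$-sub-Gaussian, for a known $\sigma\ge2$.

**Assumption 3 (Shared representation).** Known integers $r,k,m$ satisfy $2\le r\le d$, $m\ge1$ and $8rm\le k\le T$. Both $\Theta$ and $\Gamma$ lie in the class $\mathcal C(r,k,m)$ of matrices $M\in\mathbb R^{d\times T}$ that have rank at most $r$, have column norms at most $2$, and satisfy
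$$\text{for every }t:\qquad M_t=Ma\quad\text{for some }k\text{-sparse }a\text{ with }\|a\|^2\le1/m .$$

Thus each task can be reconstructed from $k$ tasks, with the variance reduction of an $m$-fold average. Three cases are of particular interest.

- If $m=1$, only the rank and norms are restricted, since $a=e_t$ is allowed.
- If $k=T$, the condition says that all leverage scores are at most $1/m$. This is the usual incoherence condition.
- If the tasks form clusters of at least $m$ identical tasks, the condition holds for every allowed $k$.

Our rates are expressed through
$$\psi_k=\min\Big\{\sqrt d,\ \frac{\sqrt{dk}+k}{m},\ \frac{\sqrt{dT}}{m}\Big\},\qquad D_0=r(d+T),\qquad D_k=D_0+T\psi_k . \tag{2}$$
In particular, $\psi_T=\min\{\sqrt d,\sqrt{dT}/m\}$. Define
$$F(D)=\begin{cases}\min\{NT,\ \sigma^2D\}&\text{in the conservative model},\\ \min\{NT,\ \sigma\sqrt{DNT}\}&\text{in the side-constraint model}.\end{cases}$$
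The function $F$ is nondecreasing and concave with $F(0)=0$, and $F(D_0)\ge T$.

A random matrix $Z$ is a *$\nu$-copy* of $M$ if, for every fixed matrix $H$ and every $z>0$,
$$\mathbb P\big(|\langle H,Z-M\rangle|>\nu z\|H\|_F\big)\le2e^{-z^2}.$$

## III. Proposed Cert-Greedy Algorithm

The algorithm works in doubling epochs. During an epoch it holds fixed estimates $\hat\theta_t\ne0$ and $\hat\gamma_t$, together with radii $\beta_t$ for the latter. Let $C_0,\dots,C_3$ be sufficiently large constants, chosen in this order. Set
$$\Lambda=C_0\log(dNT/\delta),\qquad L=\sqrt{2\Lambda},\qquad \rho_0=\alpha/(2L).$$

### A. Safe Greedy Play

Each offered arm receives the weight
$$\rho_j=\max\Big\{\rho_0,\ \frac{\alpha}{\max\{\alpha,\ L\beta_t-\zeta_j^\top\hat\gamma_t\}}\Big\}. \tag{3}$$
The learner plays the action $\rho_j\zeta_j$ that maximizes $\rho_j\zeta_j^\top\hat\theta_t$. If this maximum is not positive, it plays the baseline.

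Greedy selection biases the design, which we correct as follows. If exactly one arm $j$ has $\zeta_j^\top\hat\theta_t>0$, put $\phi_{n,t}=\zeta_j/(K2^{-K}\rho_j)$. Otherwise put $\phi_{n,t}=0$. A batch $I$ of rounds gives the matrix with columns
$$Z_t=\frac1{|I|}\sum_{n\in I}\phi_{n,t}\,y_{n,t}\,\mathbb 1\{|y_{n,t}|\le(2+\sigma)L\}. \tag{4}$$
Lemma 3 shows that this is a copy of $\Theta$. Using $y'$ gives a copy of $\Gamma$.

### B. Estimation and Certification

Let $P$ project onto an estimated representation of $M$, and let $E=(I-P)M$. We need an upper bound on each $\|E_t\|^2$. Estimating it from task $t$ alone multiplies two noise vectors of that task, which gives an error of order $\nu^2\sqrt d$. We use instead the identity
$$\|E_t\|^2=2\langle E_t,Eb\rangle-\|Eb\|^2+\|E_t-Eb\|^2 .$$
Call $b$ a *witness* for task $t$ if it is short and the last term is small. For a short $b$, the first two terms can be estimated more accurately. The algorithm finds a set of complexity $O(r\Lambda)$ that contains a witness for every task.

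**Procedure Certify.** The input consists of six independent $\nu$-copies $Z^1,\dots,Z^6$ of $M$. Define
$$\tau_0=C_2\nu^2\Lambda(\sqrt{dT}+d),\quad \tau_1=C_2\nu^2\Lambda(\sqrt{dT}+T),\quad \tau_2=C_2\nu^2\Lambda(\sqrt{dk}+k).$$

1. Let $P$ project onto the top $r$ eigenvectors of $\operatorname{sym}(Z^1Z^{2\top})$. Set $\hat M=PZ^3$.
2. Form $Q=\operatorname{sym}(Z^{3\top}(I-P)Z^4)$ and $Q'=\operatorname{sym}(Z^{5\top}(I-P)Z^6)$.
3. Let $\mathcal W_1$ be the unit ball in the span of the top $r$ eigenvectors of $Q$.
4. Let $\mathcal W_2$ be a maximal set of $k$-sparse vectors of norm at most $1$ whose distinct members satisfy $(a-a')^\top Q(a-a')>7\tau_2$. This set is finite by compactness.
5. For $i=1,2$ and each $t$, compute
$$S_{t,i}=\max_{b\in\mathcal W_i/\sqrt m}\big(2e_t^\top Q'b-b^\top Q'b\big),\qquad U_{t,i}=2S_{t,i}+C_3(\tau_i/m+\nu^2\Lambda r).$$
6. Set $U_t=\min\{4\tau_0/m,\ 2Q'_{tt}+C_3\nu^2\Lambda\sqrt d,\ U_{t,1},\ U_{t,2}\}$. Return $\hat M$ and $\beta_t=([U_t]_++C_3\nu^2\Lambda r)^{1/2}$.

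**Algorithm 1 (Cert-Greedy).** Initialize $\hat\theta_t=e_1$, $\hat\gamma_t=0$ and $\beta_t=2$. For $i=0,1,\dots$, until round $N$:

1. Play six batches of $2^i$ rounds using (3).
2. Form the matrices (4) from $y$ and from $y'$, and set $\nu=C_1\sigma\Lambda/(\alpha2^{i/2})$.
3. Apply Certify to the copies of $\Gamma$ to obtain $\hat\Gamma$ and the radii $\beta_t$.
4. Apply Certify to the copies of $\Theta$ to obtain $\hat\Theta$. Replace any zero column by $\nu e_1$.

**Time Complexity.** The *fast version* omits $\mathcal W_2$ and $U_{t,2}$. It uses only eigendecompositions and maximization of quadratics over Euclidean balls, so it runs in polynomial time. As usual in average-case reductions, we allow real arithmetic and Gaussian sampling.

## IV. Main Results and Guarantees

We first establish the confidence balls, then safety and regret, and finally the two lower bounds.

**Theorem 1.** *Let $M\in\mathcal C(r,k,m)$. With probability at least $1-7Te^{-\Lambda}$, the output of Certify satisfies $\|\hat M_t-M_t\|\le\beta_t$ for all $t$, and*
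$$\|\hat M-M\|_F^2\le C\nu^2\Lambda D_0,\qquad \sum_t\beta_t^2\le C\nu^2\Lambda D_k .$$
*The fast version has the same guarantees with $D_T$ in place of $D_k$.*

**Discussion on Theorem 1.** The actual error is governed by $D_0$, while the certified error is governed by $D_k$. The subspace need not be recovered, and the nonzero singular values of $M$ may be arbitrarily small.

**Proof Sketch (Details in Appendix B-A).** The residual $E$ inherits the linear relations among the columns of $M$. There are many sparse vectors, but their images under $E$ lie in an $r$-dimensional space. Hence $e^{r\Lambda}$ of them suffice as witnesses, and fresh data can evaluate all of these at once.

**Theorem 2.** *In both models, Cert-Greedy is $\delta$-safe and*
$$\mathbb E\mathcal R\le C\alpha^{-2}\Lambda^5F(D_k).$$
*The fast version is $\delta$-safe and satisfies this bound with $D_T$ in place of $D_k$. If constraint (1) is dropped, the fast version with all $\rho_j=1$ has expected regret at most $C\Lambda^5F(D_0)$.*

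**Discussion on Theorem 2.** Suppose, as in [1], that $\Theta$ has condition number $\kappa$ and $\|\theta_t\|\le\mu\sqrt{r/T}\,\sigma_{\max}$, where $\sigma_{\max}=\|\Theta\|$. Taking $a=\Theta^\dagger\theta_t$ verifies Assumption 3 with $k=T$ and $m=\max\{1,\lfloor T/(8\mu^2\kappa^2r)\rfloor\}$. Therefore
$$D_T\le r(d+T)+C\min\{T\sqrt d,\ \mu^2\kappa^2r\sqrt{dT}\}.$$
Certification is thus free when $\mu$ and $\kappa$ are known constants, and it never costs more than $T\sqrt d$.

**Proof Sketch (Details in Appendix B-B).** Valid radii make (3) safe. An uncertainty $\Delta$ costs $\tilde O(\Delta)$ per round in the side-constraint model and $\tilde O(\Delta^2)$ in the conservative model. We sum these costs using Theorem 1.

For the lower bounds, define the *identical-task instance* as follows. All $\gamma_t=e_1$. All $\theta_t=e_1$ in the conservative model, and all $\theta_t=-e_1$ in the side-constraint model. The noise is $\mathcal N(0,\sigma^2)$, independently for the two signals in the latter model.

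**Theorem 3.** *In both models, every $\delta$-safe policy has $\mathbb E\mathcal R\ge cF(D_k)$ on some instance. If $N,\psi_k\ge C$, it has $\mathbb E\mathcal R\ge cF(T\psi_k)$ on the identical-task instance.*

**Discussion on Theorem 3.** For fixed $K$ and $\alpha$, the safe minimax regret is $\tilde\Theta(F(D_k))$. By Lemma 4, the unconstrained minimax regret is $\tilde\Theta(F(D_0))$. When only the rank is known, the two safe rates are, up to the trivial cap $NT$,
$$\sigma^2\big(r(d+T)+T\sqrt d\big)\qquad\text{and}\qquad \sigma\big(\sqrt{r(d+T)NT}+d^{1/4}T\sqrt N\big).$$
A bound on leverage scores alone does not reduce the certification cost until $m$ exceeds $\sqrt T$. Moreover, the identical-task instance belongs to every class. Diversity must therefore be known in advance: a policy that is safe for $m=1$ pays the full cost even on this instance.

**Proof Sketch (Details in Appendix B-C).** Perturb one task in a random direction, and give about $k$ other tasks a weak component in that direction so that Assumption 3 still holds. On the perturbed task, a safe policy must often decline actions that are optimal in the identical-task instance. A second-moment calculation shows that it cannot distinguish the two instances.

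The last result uses the $k$-part bipartite planted clique conjecture.

**Conjecture 1** (Brennan and Bresler [19, Conjecture 2.3]). *Let $n_1,n_2\to\infty$ be polynomial in one another. Let $k_i=o(\sqrt{n_i})$, with $k_2$ dividing $n_2$. Under $H_0$, an $n_1\times n_2$ matrix consists of independent fair bits. Under $H_1$, a submatrix is then set to all ones. Its $k_1$ rows are chosen uniformly, and its columns are chosen uniformly, one from each of $k_2$ consecutive equal parts. No randomized polynomial-time test has total error tending to zero.*

**Theorem 4.** *Assume Conjecture 1. Consider any parameter sequence with $d\to\infty$, with $d$ and $T$ polynomial in one another, and with $N,\sigma\le\operatorname{poly}(d)$. Suppose $N\ge d$ in the side-constraint model, or $\sigma^2\ge d$ in the conservative model. There is $c_*>0$ such that no polynomial-time policy is $\delta$-safe and has worst-case expected regret at most*
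$$c_*F(D_T)/\log^5d$$
*along the whole sequence.*

**Discussion on Theorem 4.** The fast version is optimal among polynomial-time policies, up to logarithms. The condition $\sigma^2\ge d$ covers the usual scaling in which arms, parameters and noise all have size of order one.

For example, take $r=2$, $T=d^2$, $m=d$, $k=16d$ and $N=\lceil\sigma^2d\rceil$. Then $\psi_k\le20$, while $\psi_T=\sqrt d$. Under the hypotheses of Theorem 4, the optimal regrets are as follows, up to logarithms.

| Policies | Conservative | Side constraint |
|---|---|---|
| Unconstrained, polynomial time | $\sigma^2T$ | $\sigma T\sqrt N$ |
| Safe, unlimited computation | $\sigma^2T$ | $\sigma T\sqrt N$ |
| Safe, polynomial time | $\sigma^2T\sqrt d$ | $\sigma d^{1/4}T\sqrt N$ |

Here neither safety nor efficiency costs anything alone, but together they cost a power of $d$.

**Proof Sketch (Details in Appendix B-D).** We turn a planted clique into two small clusters of exceptional tasks. A safe policy must act cautiously on these tasks. If its regret is small, it acts cautiously on few tasks when no clique is present. Its behavior therefore detects the clique.

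## V. Conclusion

Safe multi-task learning pays both to estimate a representation and to certify it for each task. We determined both costs and showed that certification can be computationally hard when estimation is easy. The lower bounds concern fresh arms and do not cover fixed action sets, where a direction can be measured repeatedly. The sharp dependence on $K$ and $\alpha$ is not addressed here.

## Appendix A. Preliminaries

**Proposition 1** ([20, Chapters 2, 4 and 7]).

- (a) Independent centered variables satisfy $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$, where $\|\cdot\|_{\psi_2}$ denotes the sub-Gaussian norm. Also, $\mathbb P(|X|>z\|X\|_{\psi_2})\le2e^{-z^2}$.
- (b) An $\eta$-separated subset of a ball of radius $R$ in $\mathbb R^i$ has at most $(1+2R/\eta)^i$ points. An operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres.
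- (c) An $i\times j$ standard Gaussian matrix has norm exceeding $\sqrt i+\sqrt j+z$ with probability at most $2e^{-cz^2}$.

Let $M+G$ be a $\nu$-copy of $M$, and let $A,B$ be fixed matrices with $i$ and $j$ orthonormal columns. By (b) and a union bound over $9^{i+j}$ pairs,
$$\mathbb P\big(\|A^\top GB\|>4\nu\sqrt{i+j+z}\big)\le e^{-z}. \tag{5}$$

**Lemma 1.** *Let $Z,Z'$ be independent $\nu$-copies of $M\in\mathbb R^{p\times q}$, and let $Q=\operatorname{sym}(Z^\top Z')$. Fix $x\ge1$ and a subspace $V\subseteq\mathbb R^q$ of dimension at most $x$. With probability at least $1-e^{-x}$, all $a,b\in V$ satisfy*
$$|a^\top Qb-\langle Ma,Mb\rangle|\le C\nu\sqrt x\,\big(\|Ma\|\|b\|+\|Mb\|\|a\|\big)+C\nu^2(\sqrt{px}+x)\|a\|\|b\|.$$
*In particular, with $\tau=C\nu^2(\sqrt{px}+x)$,*
$$|a^\top Qa-\|Ma\|^2|\le\tfrac12\|Ma\|^2+\tau\|a\|^2. \tag{6}$$

*Proof.* Write $Z=M+G$ and $Z'=M+G'$. Then
$$\langle Za,Z'b\rangle-\langle Ma,Mb\rangle=\langle Ma,G'b\rangle+\langle Ga,Mb\rangle+\langle Ga,G'b\rangle .$$
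Apply (5) four times, with $z=x+2$ and $B$ a basis of $V$. Taking $A$ to be a basis of $MV$ bounds the first two terms. Taking $A=I$ gives $\|Ga\|\le C\nu\sqrt{p+x}\,\|a\|$. Conditioning on $G$ and taking $A$ to be a basis of $GV$ gives $|\langle Ga,G'b\rangle|\le C\nu\sqrt x\,\|Ga\|\|b\|$. Symmetrizing proves the first claim, and the AM–GM inequality gives (6). ∎

**Lemma 2.** *Suppose $\operatorname{rank}M\le r$ and (6) holds for all $a$. If $\Pi$ projects onto the top $r$ eigenvectors of $Q$, then $\|M(I-\Pi)\|^2\le4\tau$.*

*Proof.* We have $a^\top Qa\le\tau\|a\|^2$ on $\ker M$, which has codimension at most $r$. Hence every eigenvalue of $Q$ after the first $r$ is at most $\tau$. If $\Pi a=0$, then (6) gives $\frac12\|Ma\|^2\le a^\top Qa+\tau\|a\|^2\le2\tau\|a\|^2$. ∎

## Appendix B. Supporting Results and Proofs

**Lemma 3.** *Given the history before a completed epoch, its six matrices (4) are independent $\nu$-copies of $\Theta$. The same holds for $\Gamma$.*

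*Proof.* The decision rule is fixed within the epoch, so the summands of (4) are independent across rounds and tasks. With probability $K2^{-K}$, exactly one arm has positive estimated reward. That arm is played, and it is distributed as a standard Gaussian conditioned on a half-space through the origin. By symmetry its second moment is $I$. Hence $\mathbb E[\phi x^\top]=I$ and $\mathbb E[\phi y]=\theta_t$.

For a unit vector $w$, we have $|w^\top\phi|\le C\rho_0^{-1}\sum_j|w^\top\zeta_j|$. So the projection of each truncated summand on $w$ has sub-Gaussian norm at most $C\sigma L/\rho_0$.

Truncation occurs with probability at most $2(K+1)e^{-\Lambda}$. By Hölder's inequality, it changes the mean in direction $w$ by at most $C\sigma\rho_0^{-1}e^{-\Lambda/2}$. Since $e^\Lambda\ge NT$, the bias matrix has Frobenius norm at most $C\sigma/(\rho_0\sqrt{|I|})$. Proposition 1(a) now gives
$$\|\langle H,Z-\Theta\rangle\|_{\psi_2}\le\frac{C\sigma L}{\rho_0\sqrt{|I|}}\|H\|_F\le\nu\|H\|_F .$$
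The argument for $\Gamma$ is identical. ∎

**Lemma 4.** *In both models, with or without constraint (1), every policy has $\mathbb E\mathcal R\ge cF(D_0)$ on some instance.*

*Proof.* Use Gaussian noise of variance $\sigma^2$. In the side-constraint model take $\Gamma=0$ and $\epsilon=\min\{1,\sigma\sqrt{D_0/(NT)}\}$. In the conservative model take $\epsilon=1$. In both cases the unconstrained optimum is safe.

A *free* task has $\theta_t=\epsilon(e_1+\xi_t/\sqrt q)$, where $\xi_t$ has uniform random signs in coordinates $2,\dots,q+1$ and zeros elsewhere. We use two priors.

- Take $q=d-1$. Split the tasks into $r$ groups with sizes between $m$ and $J=2T/r$. All tasks are free, and each group shares one sign vector.
- Take $q=r-1$ and $J=1$. For each $i\le r$, assign the parameter $\epsilon e_i$ to $2m$ tasks. The remaining tasks, at least $3T/4$ of them, are free and have independent signs.

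Both priors are supported on $\mathcal C(r,k,m)$. For the second, each free task is a combination of the $2rm$ fixed tasks with squared coefficient norm $1/m$. Choose a prior with $q/J\ge cD_0/T$; one of the two has this property.

Flipping one sign affects at most $J$ tasks. It changes the law of the history $\mathcal H_n$ of $n$ rounds by at most $2\epsilon^2nJK/(q\sigma^2)$ in Kullback–Leibler divergence. For $n\le n_*:=q\sigma^2/(4JK\epsilon^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. By convexity, the posterior mean of each sign then has expected absolute value at most $1/2$. So every free task satisfies
$$\mathbb E\big\|\mathbb E[\theta_t\mid\mathcal H_n]\big\|^2\le\tfrac32\epsilon^2 .$$

Let $\omega>0$ be the expected maximum of zero and $K$ independent standard normals. The next arms are independent of $(\Theta,\mathcal H_n)$. In round $n+1$, a free task therefore earns at most $\omega\epsilon\sqrt{3/2}$ in expectation, while the optimum earns $\omega\epsilon\sqrt2$. The Bayes regret is at least $c\epsilon T\min\{N,n_*\}\ge cF(D_0)$. ∎

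A *perturbed instance* is obtained from the identical-task instance by setting
$$\gamma_t=e_1+\epsilon u_tv,\qquad v\perp e_1,\quad\|v\|=1,\quad u\in[-1,1]^T .$$
In the conservative model, $\epsilon=1$ and $\theta_t=\gamma_t$. In the side-constraint model, $0<\epsilon\le1$ and the reward signal is unchanged. Task $t$ is an *outlier* if $|u_t|=1$.

Let $\ell_t$ be the regret that the first $n$ actions of task $t$ would incur in the identical-task instance. It can be computed from the arms and actions alone.

**Lemma 5.** *There are constants $c_1,n_0>0$ with the following property. Call task $t$ flagged if $\ell_t\ge c_1\epsilon n$. Let $n\ge n_0$, and let a perturbed instance satisfy Assumptions 1–3. Then under any $\delta$-safe policy, each outlier is flagged with probability at least $3/4$.*

*Proof.* Let $\theta^0=\pm e_1$ be the reward parameter of the identical-task instance. Call a round *critical* for the outlier $t$ if
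$$z:=\zeta_1^\top\theta^0\in[1,2],\qquad u_t\zeta_1^\top v\le-4,\qquad \zeta_j^\top\theta^0\le0\ \text{ for }j\ge2 .$$
Rounds are critical independently, with a probability $p_1>0$ that depends only on $K$. In a critical round, only arm 1 has positive reward under $\theta^0$.

In the conservative model, $\zeta_1^\top\gamma_t\le-2$, so a safe weight on arm 1 is at most $1/2$. The identical-task optimum is $z$. A safe action therefore adds at least $1/2$ to $\ell_t$.

In the side-constraint model, a safe weight on arm 1 is at most $\alpha/(z+4\epsilon)$. The identical-task optimum is $\alpha$. A safe action therefore adds at least $4\alpha\epsilon/(z+4\epsilon)\ge\alpha\epsilon/2$ to $\ell_t$.

For $n\ge n_0:=32/p_1$, Chebyshev's inequality gives at least $p_1n/2$ critical rounds with probability at least $7/8$. All actions are safe with probability at least $7/8$. Take $c_1=\alpha p_1/4$. ∎

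Given $s>0$, we choose
$$\begin{aligned}&\epsilon=1,\quad n=\min\{N,\lfloor\sigma^2s/(16K)\rfloor\}&&\text{(conservative)},\\ &n=N,\quad \epsilon^2=\min\{1,\sigma^2s/(16KN)\}&&\text{(side constraint)}.\end{aligned} \tag{7}$$
In both cases $16Kn\epsilon^2\le\sigma^2s$. If $s,N\ge C$, then also
$$n\ge n_0,\qquad \epsilon nT\ge cF(Ts). \tag{8}$$

We will generate feedback from a table that holds one number $Y$ for each offered arm $\zeta$. The response to the action $\rho\zeta$ is
$$y'=\rho\,\zeta^\top e_1+\rho Y+\sigma\sqrt{1-\rho^2}\,g, \tag{9}$$
where $g$ is a fresh standard normal. In the conservative model $y=y'$. In the side-constraint model the law of $y$ is known, and it is generated directly.

**Lemma 6.** *Let $s\ge16$ and use (7). Assume $N\ge d$ in the side-constraint model, or $\sigma^2\ge d$ in the conservative model. Suppose we are given independent vectors $z_t\sim\mathcal N(\sqrt s\,u_tv,I_{d-1})$ in $e_1^\perp$. Without knowing $u$ or $v$, we can simulate $n$ rounds of the perturbed instance with $\mathcal N(0,\sigma^2)$ noise, in polynomial time and within total variation $2Te^{-cd}$.*

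*Proof.* Draw all arms in advance, and reveal them to the policy round by round. Let the rows of $X_t$ be the last $d-1$ coordinates of the $nK$ arms of task $t$. By Proposition 1(c), outside an event of probability $2Te^{-cd}$,
$$\epsilon^2\|X_t\|^2\le8\epsilon^2(nK+d)\le\sigma^2s\quad\text{for all }t .$$
With fresh standard Gaussian vectors $g_t$, set
$$Y_t=\epsilon s^{-1/2}X_tz_t+\big(\sigma^2I-\epsilon^2s^{-1}X_tX_t^\top\big)^{1/2}g_t .$$
Given the arms, $Y_t\sim\mathcal N(\epsilon u_tX_tv,\sigma^2I)$. Each entry is used at most once, so (9) has the required law. ∎

### A. Proof of Theorem 1

*Estimation.* Apply Lemma 1 to the transposes of $Z^1,Z^2$ with $x=d\Lambda$. Lemma 2 shows that $E=(I-P)M$ satisfies
$$\|E\|^2\le4\tau_0,\qquad \|E\|_F^2\le4r\tau_0\le C\nu^2\Lambda D_0 . \tag{10}$$
Condition on $Z^1,Z^2$. By (5) and orthogonality, for all $t$,
$$\|\hat M_t-M_t\|^2=\|P(Z^3-M)e_t\|^2+\|E_t\|^2\le C\nu^2\Lambda r+\|E_t\|^2 . \tag{11}$$
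This proves the Frobenius bound. The remaining claims follow from (10), (11) and
$$\|E_t\|^2\le U_t\le3\|E_t\|^2+C\nu^2\Lambda(r+\psi_k), \tag{12}$$
which we now prove. The matrices $(I-P)Z^i$, $3\le i\le6$, are independent $\nu$-copies of $E$. By Assumption 3, $E_t=Ea_t$ for a $k$-sparse $a_t$ with $\|a_t\|^2\le1/m$.

*The first two candidates for $U_t$.* By (10), $\|E_t\|^2\le4\tau_0/m$. Lemma 1 with $V=\operatorname{span}(e_t)$ and $x=\Lambda$ gives
$$\|E_t\|^2\le2Q'_{tt}+C_3\nu^2\Lambda\sqrt d\le3\|E_t\|^2+C\nu^2\Lambda\sqrt d .$$

*Existence of witnesses.* We claim that for $i=1,2$:

- (i) For every $t$, some $b\in\mathcal W_i/\sqrt m$ has $\|E_t-Eb\|^2\le22\tau_i/m$.
- (ii) The set $\mathcal W_i$ lies in a union of at most $e^{r\Lambda}$ subspaces of dimension at most $r$.

For $i=1$, (ii) is immediate. Let $\Pi$ project onto the span of $\mathcal W_1$. Lemmas 1 and 2 with $x=T\Lambda$ give $\|E(I-\Pi)\|^2\le4\tau_1$. So $b=\Pi a_t$ satisfies (i).

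For $i=2$, apply Lemma 1 with $x=3k\Lambda$ to the at most $T^{2k}$ coordinate subspaces of dimension $\min\{2k,T\}$. With probability at least $1-e^{-\Lambda}$, all $k$-sparse $a,a'$ in the unit ball satisfy
$$\big|(a-a')^\top Q(a-a')-\|E(a-a')\|^2\big|\le\tfrac12\|E(a-a')\|^2+4\tau_2 .$$
By maximality, each such $a$ has an $a'\in\mathcal W_2$ with $(a-a')^\top Q(a-a')\le7\tau_2$, and hence $\|E(a-a')\|^2\le22\tau_2$. Taking $a=\sqrt m\,a_t$ proves (i).

Distinct members of $\mathcal W_2$ satisfy $\|E(a-a')\|^2>2\tau_2$. Their images lie in a ball of radius $\|E\|$ in the range of $E$, which has dimension at most $r$. Since $\|E\|^2/\tau_2\le8dT$, Proposition 1(b) gives
$$|\mathcal W_2|\le(1+4\sqrt{dT})^r\le e^{r\Lambda}.$$
This proves (ii).

*Evaluation of witnesses.* Condition also on $Z^3,Z^4$. Add $e_t$ to each subspace in (ii), and apply Lemma 1 to $Q'$ with $x=2r\Lambda$. For each $(t,i)$ the total failure probability is at most $e^{-\Lambda}$. For all $b\in\mathcal W_i/\sqrt m$ we obtain
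$$\begin{aligned}&\Big|2e_t^\top Q'b-b^\top Q'b-\big(\|E_t\|^2-\|E_t-Eb\|^2\big)\Big|\\ &\qquad\le C\nu\sqrt x\,(\|E_t\|+\|Eb\|)+C\nu^2\big(\sqrt{dx/m}+x\big)\\ &\qquad\le\tfrac12\|E_t\|^2+\|E_t-Eb\|^2+\xi,\end{aligned}$$
where $\xi=C\nu^2\Lambda(\sqrt{dr/m}+r)$. The last step uses $\|Eb\|\le\|E_t\|+\|E_t-Eb\|$ and AM–GM. Together with (i), this gives
$$\tfrac12\|E_t\|^2-44\tau_i/m-\xi\le S_{t,i}\le\tfrac32\|E_t\|^2+\xi .$$
Because $rm\le k\le T$, we have $\xi\le C(\tau_i/m+\nu^2\Lambda r)$. Hence
$$\|E_t\|^2\le U_{t,i}\le3\|E_t\|^2+C(\tau_i/m+\nu^2\Lambda r).$$

All four candidates therefore bound $\|E_t\|^2$ from above. Since $\min\{\tau_0,\tau_1\}\le2C_2\nu^2\Lambda\sqrt{dT}$, their minimum satisfies (12). Without $U_{t,2}$, it satisfies (12) with $\psi_T$. The failure probabilities sum to at most $(4T+3)e^{-\Lambda}$. ∎

### B. Proof of Theorem 2

Call a task–round pair *typical* if $|\zeta_j^\top w|\le L\|w\|$ for all $j$ and all
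$$w\in\{\theta_t,\ \gamma_t,\ \hat\theta_t-\theta_t,\ \hat\gamma_t-\gamma_t\}.$$
These vectors are fixed before the arms are drawn. By Gaussian tails, Lemma 3 and Theorem 1, the probability that some pair is atypical or some call to Certify fails is at most
$$(8K+14)NTe^{-\Lambda}\le\delta/(NT)^2 .$$
The regret of one pair is always at most $2\max_j|\zeta_j^\top\theta_t|$. By Cauchy–Schwarz, the failure event contributes at most $C$ to $\mathbb E\mathcal R$. The same bound shows that the first epoch contributes at most $CT$, and that $\mathbb E\mathcal R\le CNT$.

*Safety.* Put $f(z)=\alpha/\max\{\alpha,z\}$, which is nonincreasing and $1/\alpha$-Lipschitz. The largest safe weight on arm $j$ is $\rho_j^\star=f(-\zeta_j^\top\gamma_t)$. For a typical pair with a valid radius, we have $\rho_0\le\rho_j^\star$ and
$$-\zeta_j^\top\gamma_t\le L\beta_t-\zeta_j^\top\hat\gamma_t\le-\zeta_j^\top\gamma_t+2L\beta_t . \tag{13}$$
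Thus $0\le\rho_j^\star-\rho_j\le2L\beta_t/\alpha$. The initial radii are valid, so the policy is $\delta$-safe.

*Regret of a typical pair.* Let $\Delta_t=\beta_t+\|\hat\theta_t-\theta_t\|$. In the side-constraint model, replacing $\rho_j^\star$ by $\rho_j$ loses at most $4L^2\beta_t/\alpha$. Maximizing with $\hat\theta_t$ loses at most a further $2L\Delta_t$. The regret is therefore at most $C\Lambda\Delta_t/\alpha$.

In the conservative model, put $s_0=0$, $s_j=\zeta_j^\top\theta_t$ and $w=2L\Delta_t$. All estimated rewards are within $w/2$ of their true values. By (13), every arm with $s_j>w$ receives weight $1$.

If $\max_js_j>w$, the regret is therefore at most $w$. Otherwise it is at most $3w/2$, since the chosen action has nonnegative estimated reward. Moreover, the regret is zero if $s_0,\dots,s_K$ are pairwise more than $w$ apart. Since $\|\theta_t\|\ge1$, this separation fails with probability at most $Cw$. The conditional expected regret on the typical event is thus at most $C\Lambda\Delta_t^2$.

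*Summation.* Epoch $i+1$ has at most $12\cdot2^i$ rounds. By Theorem 1, its estimates satisfy
$$\sum_t\Delta_t^2\le C\sigma^2\Lambda^3D_k/(\alpha^22^i).$$
In the conservative model, the epoch costs at most $C\alpha^{-2}\Lambda^4\sigma^2D_k$, and there are at most $C\Lambda$ epochs. In the side-constraint model, Cauchy–Schwarz bounds its cost by $C\alpha^{-2}\Lambda^{5/2}\sigma\sqrt{D_kT2^i}$, and these costs sum geometrically over $2^i\le N$. This proves the bound.

The fast version uses $D_T$ in the same argument. Without the constraint, take $\alpha=1$ and all weights equal to $1$. The argument then applies with $\Delta_t=\|\hat\theta_t-\theta_t\|$, and the Frobenius bound of Theorem 1 gives $D_0$. ∎

### C. Proof of Theorem 3

If $N$ or $\psi_k$ is bounded by a constant, then $F(D_k)\le CF(D_0)$ and Lemma 4 suffices. Otherwise, since $F(D_k)\le F(D_0)+F(T\psi_k)$, it is enough to prove the second claim. Put $s=\psi_k/40$, choose $(\epsilon,n)$ by (7), and fix a task $t_0$.

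*The prior.* Let $v$ have independent entries $\pm(d-1)^{-1/2}$ in coordinates $2,\dots,d$. Let $u_{t_0}$ be a random sign. Set
$$h=\lfloor(k-1)/2\rfloor,\qquad B=\lfloor(T-1)/(2h)\rfloor,\qquad g=\sqrt{m/h}.$$
Then $h\ge k/4\ge m$, $B\ge1$ and $hB\ge T/8$. Among the other tasks, form $h$ disjoint blocks, each consisting of $B$ disjoint pairs. Independently in each block, choose one pair uniformly and give it the entries $\pm(g,-g)$, with a random sign. All remaining entries of $u$ are zero.

Let $w$ be $u$ with entry $t_0$ set to zero, and let $S$ be its support. Then $\mathbf 1^\top w=0$ and $\|w\|^2=2m$. For any task $t$, the vector
$$a=\frac{\mathbf 1_S}{2h}+\frac{u_tw}{2m}$$
is $k$-sparse and satisfies $\mathbf 1^\top a=1$, $u^\top a=u_t$ and $\|a\|^2\le1/m$. So $\Gamma a=\gamma_t$, and Assumption 3 holds.

*The noise.* For each arm of task $t$, draw independently
$$Y\sim\mathcal N\big(\epsilon u_t\zeta^\top v,\ \sigma^2-\epsilon^2u_t^2\big),$$
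and respond by (9). The resulting noise is $\mathcal N(0,\sigma^2-\rho^2\epsilon^2u_t^2)$, which satisfies Assumption 2. Taking $u=0$ gives the identical-task instance. The history of $n$ rounds is a fixed randomized function of the table of pairs $(\zeta,Y)$, so it suffices to compare the laws of the tables.

*The second moment.* The vector $(\zeta,Y/\sigma)$ is centered Gaussian with covariance $I+A$, where
$$A=\begin{pmatrix}0&b\\b^\top&0\end{pmatrix},\qquad b=\epsilon u_tv/\sigma,\qquad \|b\|\le\tfrac12 .$$
For two such laws, the product of their likelihood ratios has expectation $\det(I-AA')^{-1/2}=(1-b^\top b')^{-1}$ under $\mathcal N(0,I)$.

Let $(u',v')$ be an independent draw from the prior, and put $q=v^\top v'$ and $\lambda=\epsilon^2/\sigma^2$. The $\chi^2$-divergence of the mixture from the law with $u=0$ satisfies
$$1+\chi^2=\mathbb E\prod_t(1-\lambda u_tu'_tq)^{-nK}.$$
For $|z|\le1/2$ and $l\ge1$,
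$$\tfrac12\big[(1-z)^{-l}+(1+z)^{-l}\big]\le e^{lz^2}\cosh(lz)\le e^{2l^2z^2}.$$
Condition on $q$ and use $nK\lambda\le s$. Task $t_0$ contributes a factor of at most $e^{2s^2q^2}$. In each block, the two draws select the same pair with probability $1/B$. The blocks therefore contribute at most
$$\Big(1+\frac{e^{8s^2g^4q^2}-1}{B}\Big)^h. \tag{14}$$

If $k\le d$, then $\psi_k\le2\sqrt{dk}/m$. Using $B\ge1$, we bound (14) by
$$\exp(32s^2m^2q^2/k)\le\exp(128dq^2/40^2).$$

If $k>d$, then $\psi_k\le2k/m$, so $8s^2g^4\le1$. Using $e^z-1\le2z$ on $[0,1]$ and $\psi_k\le\sqrt{dT}/m$, we bound (14) by
$$\exp(128s^2m^2q^2/T)\le\exp(128dq^2/40^2).$$

Also $s\le\sqrt d/40$. Since $q$ is an average of $d-1$ independent signs, $\mathbb Ee^{zq^2}\le(1-2z/(d-1))^{-1/2}$ for $0\le z<(d-1)/2$. Hence
$$1+\chi^2\le\mathbb E\exp(130dq^2/40^2)\le(1-520/1600)^{-1/2}<5/4 .$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$.

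*Regret.* By Lemma 5, task $t_0$ is flagged with probability at least $3/4$ under the mixture. It is therefore flagged with probability at least $1/2$ in the identical-task instance, where $\ell_{t_0}$ is its actual regret over $n$ rounds. Summing over $t_0$ and using (8) gives
$$\mathbb E\mathcal R\ge c_1\epsilon nT/2\ge cF(T\psi_k).\qquad∎$$

**Remark 1.** In the parameter regime of Theorem 4, this bound also holds when the noise is known to be exactly $\mathcal N(0,\sigma^2)$. By Lemma 6, it suffices to compare the laws of $(z_t)$ under the same prior. Their second moment is $\mathbb E\exp(sq\,u^\top u')$, which satisfies the bounds above because $\cosh z\le e^{2z^2}$.

### D. Proof of Theorem 4

In this proof, constants may also depend on the polynomial relation between $d$ and $T$. Suppose such a policy exists. Lemma 4 gives $F(D_0)\le Cc_*F(D_T)/\log^5d$. We also have
$$F(D_T)\le\min\{1+\psi_T,\ N\}\,F(D_0),\qquad F(D_T)\le F(D_0)+F(T\psi_T).$$
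Given any constant $C'$, a sufficiently small $c_*$ therefore ensures
$$\psi_T,\ N\ge C'\log^5d,\qquad F(T\psi_T)\ge F(D_T)/2 . \tag{15}$$

We construct a test that contradicts Conjecture 1. Let $n_1=d-1$ and $k_1=\lceil\sqrt d/\log d\rceil$. Let $n_2$ and $k_2$ be the largest powers of two not exceeding $T$ and $\sqrt T/\log d$, respectively. Let $h\ge1$ be the least power of two with $hk_2\ge3m$. Since $m\le T/16$, for large $d$ we have
$$hk_2\le\max\{k_2,6m\}\le3T/8<n_2,\qquad h\le\max\{1,\ 12m\log d/\sqrt T\}.$$
In particular, $h$ divides the part size $n_2/k_2$.

*Step 1: From bits to Gaussians.* Let $\varphi$ be the standard normal density, $\lambda=1/\log d$, and $f(z)=\min\{2,\varphi(z-\lambda)/\varphi(z)\}$. Then $\int f\varphi=1-\xi$, where
$$0\le\xi\le\mathbb P\big(\mathcal N(0,1)>(\log2)/\lambda-\lambda/2\big)\le e^{-c\log^2d}.$$
Replace each one by a draw from $f\varphi/(1-\xi)$, and each zero by a draw from $(2-f)\varphi/(1+\xi)$. Rejection sampling does this in polynomial time with negligible failure probability.

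The first density is at least $f\varphi$, so it is within total variation $\xi$ of $\mathcal N(\lambda,1)$. The average of the two densities is at least $\varphi/(1+\xi)$, so it is within $\xi$ of $\mathcal N(0,1)$. Up to total variation $dT\xi=o(1)$, we obtain a standard Gaussian matrix, with mean $\lambda$ added on the planted submatrix under $H_1$.

*Step 2: Enlarging the clusters.* Multiply each consecutive block of $h$ columns by an orthogonal Hadamard matrix, whose entries are $\pm h^{-1/2}$. Each block contains at most one planted column. Append $T-n_2$ standard Gaussian columns, and multiply every column by an independent random sign. The result has the form
$$\lambda\sqrt{k_1/h}\;vu^\top+G,$$
where $\|v\|=1$ and $G$ is standard Gaussian and independent of $(u,v)$.

Under $H_0$, $u=0$. Under $H_1$, $u$ has $hk_2\ge3m$ nonzero entries, which are independent signs. Since $hk_2\to\infty$, each of the values $-1,0,1$ occurs at least $m$ times with probability $1-o(1)$. The perturbed instance then has rank two and three clusters of size at least $m$, so it satisfies Assumption 3.

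*Step 3: Cloning.* Let $J=\lceil C\log T\rceil$. Generate $J-1$ further standard Gaussian matrices. Mix the $J$ matrices, entry by entry, using a $J\times J$ orthogonal matrix whose first column is constant. Given $(u,v)$, this yields $J$ independent matrices distributed as $\sqrt s\,vu^\top+G$, where
$$s=\frac{\lambda^2k_1}{hJ}\ge\frac{c\,\psi_T}{\log^5d}.$$

*Step 4: The test.* Choose $(\epsilon,n)$ by (7). By (15), both (8) and Lemma 6 apply, and
$$\epsilon nT\ge cF(D_T)/\log^5d,$$
where $c$ does not depend on $c_*$. For each of the $J$ matrices, permute the tasks uniformly and independently, simulate the policy for $n$ rounds, and record the flagged tasks under their original labels. Declare $H_1$ if some task is flagged in more than half of the runs. This takes polynomial time, and the total simulation error is $o(1)$.

Under $H_0$, each run is the identical-task instance. The expected number of flagged tasks is at most $\mathbb E\mathcal R/(c_1\epsilon n)$, which is at most $T/4$ for small $c_*$. Because of the random permutations, each task is flagged with probability at most $1/4$, independently across runs. By Hoeffding's inequality, the test errs with probability at most $Te^{-J/8}+o(1)=o(1)$.

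Under $H_1$, condition on a pair $(u,v)$ that satisfies Assumption 3, and fix an outlier. By Lemma 5, it is flagged with probability at least $3/4$ in each independent run. The test errs with probability at most $e^{-J/8}+o(1)=o(1)$. This contradicts Conjecture 1. ∎
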